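# Converting Mixed-Type Generalized Factor Models with Bounded, Pervasive Factors into Linear Gaussian Ones

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Results for the linear factor model have so far been extended to mixed-type variables one at a time. In this article we convert the data instead. Consider an $n\times p$ generalized factor model with a fixed, known number of bounded factors, bounded pervasive loadings, and known variable types that satisfy an analyticity and a monotonicity condition. For every $\varepsilon>0$, we construct a randomized transformation of the data into a linear Gaussian factor model with the same factors and loadings and with known noise variances. Every entry keeps a fraction $1-\varepsilon$ of its Fisher information, and the total variation error is at most $C(n+p)e^{-c\min(n,p)}$. More generally, the data can be converted to any other analytic types whose Fisher information is entrywise smaller by the factor $1-\varepsilon$. Risk bounds for bounded losses therefore pass between linear and generalized models, even when one dimension is exponential in the other. Examples show that $\varepsilon$ cannot be zero, whatever the ratio of $n$ to $p$, and that $\min(n,p)$ must be at least of order $\ln\max(n,p)$.

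**KEYWORDS:** Bernoulli factory; Fisher information; Generalized factor model; Le Cam deficiency; Mixed types; Ultra-high dimension

## 1. Introduction

The theory of large factor models was built for continuous variables that depend linearly on the factors (Bai and Ng 2002; Bai 2003). Liu et al. (2023) proposed the generalized factor model (GFM) for continuous, binary and count variables observed together. They obtained convergence rates, and asymptotic normality of each loading vector when $\sqrt n/p\to0$. They also stressed why the linear factor model (LFM) offers no shortcut: linearization errors accumulate over a large matrix.

The nonlinear theory has accordingly been developed estimator by estimator. Wang (2022) and Cui and Xu (2026) studied inference for likelihood maximizers, and Chen and Li (2024) proved entrywise consistency. Huang and Gu (2026) obtained rowwise expansions and simultaneous inference for gradient descent. They allow missing data and weak signals, and the smaller dimension need only be polylogarithmic in the larger. Each of these results describes a particular procedure, and a new inferential task needs a new analysis.

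We ask whether the two models are the same statistical problem in the sense of Le Cam (1964). That is, can mixed-type data be turned into linear Gaussian data without knowing the parameters? Conversions of this kind are known for smooth nonparametric models (Brown and Low 1996; Nussbaum 1996). The closest is that of Grama and Nussbaum (1998) for generalized linear models, which relies on a known design and a smooth regression function. For matrices, the conversions used in complexity theory act entry by entry (Ma and Wu 2015; Brennan, Bresler, and Huleihel 2018; Lou, Bresler, and Pananjady 2024). Applied to binary entries, such maps lose a logarithmic factor of information.

Three features make the GFM harder.

1. Both sides of the design are unknown, so there is no low-dimensional sufficient statistic to approximate.
2. An optimal preliminary estimate has squared entrywise error of order $n^{-1}+p^{-1}$. The squared second-order terms then add up to the order $np(n^{-1}+p^{-1})^2\ge4$, which never vanishes.
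3. When $p$ is exponential in $n$, the same count defeats an expansion of any fixed order.

We therefore simulate the nonlinear terms exactly. A recursion first turns a small part of the matrix into Gaussian measurements of all factors and loadings. These measurements then pay for exchanging each remaining entry for a Gaussian one. The exchange borrows a precise Gaussian measurement and returns it with its law unchanged, which makes its cost arbitrarily small. For bounded, pervasive factors and known regular types, it follows that a variable's type matters only through its Fisher information, up to an arbitrarily small relative loss.

Section 2 presents the model and the transformation. Section 3 states the main theorems, and Section 4 discusses their limits. All proofs are in the supplementary materials that follow the text.

## 2. Model and Transformation

### 2.1. Model

We observe independent variables

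$$x_{ij}\sim f_{ij}(\cdot\mid\theta_{ij}),\qquad \theta_{ij}=\mu_j+b_j^Th_i=\gamma_j^T\kappa_i,\qquad i\le n,\ j\le p, \tag{1}$$

where $h_i,b_j\in\mathbb R^q$, $\kappa_i=(1,h_i^T)^T$ and $\gamma_j=(\mu_j,b_j^T)^T$. The number $q$ is fixed and known, and the factors are treated as parameters. The known family of positive densities $f_{ij}$ is the *type* of the entry, and $w_{ij}(\theta)$ is its Fisher information. Liu et al. (2023) take canonical exponential families, and the Gaussian LFM has types $N(\theta,1/\omega_{ij})$.

Write $X=(x_{ij})$ and $\Theta=(\theta_{ij})$, and let $H,B,\Upsilon$ have rows $h_i^T,b_j^T,\gamma_j^T$. Fix $M,K\ge1$, and put $M_0=M^2+M+1$ and $T=[-M_0,M_0]$. We use three conditions.

**(C1)** *Factors and loadings.* $\sum_ih_i=0$, $H^TH/n=I_q$, $\max_i\|h_i\|\le M$, $\max_j\|\gamma_j\|\le M$, and $\lambda_{\min}(B^TB/p)\ge1/M$.

**(C2)** *Analyticity.* For each type $f$ and each $\theta\in T$, the function $\ell(x,z)=\ln\{f(x\mid\theta+z)/f(x\mid\theta)\}$ extends analytically to the complex disc $|z|\le1/K$. Its maximum modulus $\bar\ell(x)$ on that disc satisfies $E_\theta e^{\bar\ell(x)}\le K$.

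**(C3)** *Monotonicity.* Each type has a known statistic $\psi$ with $|\psi|\le1$ whose mean $m(\theta)=E_\theta\psi(x)$ satisfies $m'\ge1/K$ on $T$.

Let $\mathcal P$ be the set of $\Theta$ satisfying (C1). For large $K$, Conditions (C2) and (C3) hold for any finite collection of normal, Bernoulli, binomial and Poisson types. They also cover probit, ordinal, censored normal and Student $t$ variables, and gamma and negative binomial variables with log link, when thresholds, scales and shapes are known. In each case one can take $\psi(x)=1\{x>x_0\}$.

Put $N=\min(n,p)$. Throughout, $r_{np}$ denotes a bound of the form

$$r_{np}=C(n+p)e^{-cN}.$$

Constants never depend on $n$, $p$ or $\Theta$, and they depend on the types only through $K$. By enlarging $C$, we may always assume that $N$ is large.

### 2.2. Transformation

Assign every row independently and uniformly to one of the groups $I_1,\dots,I_D$, and every column to one of $J_1,\dots,J_D$, where $D\ge6$. The block $I_s\times J_t$ has *offset* $t-s$ modulo $D$. The first step reads the blocks of offsets 2, 3 and 4, and the second reads offsets 0 and 1. All other entries are called *main*.

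#### 2.2.1. The First Step: A Pilot Estimate

The pilot needs only a small constant accuracy.

**Proposition 1.** Assume (C1)–(C3), and fix $D$ and a small $\delta>0$. There is an estimate $(\hat H,\hat\Upsilon)$ based on offsets 2, 3 and 4 for which the following hold with probability at least $1-r_{np}$.

1. Each group contains a fraction between $1/(2D)$ and $2/D$ of the rows or columns.
2. $\|\hat\kappa_i\|,\|\hat\gamma_j\|\le C_0$, and the averages of $\hat\kappa_i\hat\kappa_i^T$ and of $\hat b_j\hat b_j^T$ over each group are at least $I/C_0$. Here $C_0$ depends only on $q$ and $M$.
3. There is a representation $\theta_{ij}=\gamma_j^{*T}\kappa_i^*$, obtained by an invertible affine change of the factors, such that $\xi_i=h_i^*-\hat h_i$ and $\eta_j=\gamma_j^*-\hat\gamma_j$ have norm at most $\delta$ and $\sum_{i\in I_1}\hat\kappa_i\xi_i^T=0$.

From now on we condition on a partition and a pilot with these properties. Let $\tau=(\tau_t)$ collect the coordinates of all $\xi_i$ and $\eta_j$. For an entry $e=(i,j)$, put $\hat\theta_e=\hat\gamma_j^T\hat\kappa_i$ and

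$$\Delta_e=\theta_e-\hat\theta_e=\Delta_e^\circ+\zeta_e,\qquad \Delta_e^\circ=\hat b_j^T\xi_i+\hat\kappa_i^T\eta_j,\qquad \zeta_e=(0,\xi_i^T)\eta_j. \tag{2}$$

#### 2.2.2. The Second Step: Gaussian Measurements of Factors and Loadings

A *token* for an unknown number $z$ is an independent $N(z,1)$ variable.

**Proposition 2.** There is $\beta>0$, depending on $q,M,K,D$ only, such that the following holds for all small $\delta$. From offsets 0 and 1 one can generate $\lfloor\beta p\rfloor$ tokens for each coordinate of each $\xi_i$, and $\lfloor\beta n\rfloor$ tokens for each coordinate of each $\eta_j$, with joint total variation error at most $r_{np}$.

#### 2.2.3. The Third Step: Exchanging the Entries

The constant $\beta$ is small, so the last step can spend only a small fraction of a token per entry. The next two propositions show that this is enough. Both assume an unlimited supply of tokens. In both, the number of tokens used has an exponential tail, and $C$ depends only on $q,M,K$.

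**Proposition 3.** Fix $A\ge1$ and a submatrix with between $k'$ and $2k'$ rows and between $k$ and $2k$ columns. If $\delta$ is small enough, one can generate exactly independent variables $N(\zeta_e,1/A)$ and $N(\Delta_e^2,1/A)$ for all its entries. The expected number of tokens used is at most $C\sqrt{Ak}$ per row and $Ck'\sqrt{A/k}+C_{A,k}\sqrt{k'}$ per column.

For a type $f$, expand $\ell$ at $\theta=\hat\theta_e$ as

$$\ell(x,z)=zs_1(x)+z^2s_2(x)+\ell_3(x,z),$$

where $\ell_3=O(z^3)$. Let $\Sigma_e$ be the covariance matrix of $(s_1,s_2)$ under $\hat\theta_e$. Its first diagonal element is $w(\hat\theta_e)$. Put $u_e=(\Delta_e,\Delta_e^2)^T$.

**Proposition 4.** Let $f$ satisfy (C2), let $a$ be large, and let $\delta$ be small enough. Each of the following can be converted exactly into the other:

1. independent variables $x\sim f(\cdot\mid\theta_e)$ and $W\sim N(au_e,aI_2)$;
2. one variable $W'\sim N\{(aI_2+\Sigma_e)u_e,\ aI_2+\Sigma_e\}$.

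A conversion uses on average at most $Ca^{-1/2}$ tokens, all from row $i$ and column $j$.

The third step exchanges the main entries for Gaussian variables, redistributes their information over all entries by linear operations, and exchanges back into the desired types.

*Remark 1.* Simulation from coins of unknown bias goes back to Keane and O'Brien (1994) and Nacu and Peres (2005). The subcritical recursion behind Proposition 2 is in the spirit of Anand and Jerrum (2022). The variable $W$ acts as a catalyst, a notion from Jonathan and Plenio (1999); see Mu et al. (2021) for binary experiments. The proof of Proposition 4 cancels a normalizing constant by the auxiliary-variable device of Møller et al. (2006).

## 3. Asymptotic Theory

Let $F_\Theta$ and $G_\Theta$ be the laws of model (1) under two arrays of types, with informations $w^F_{ij}$ and $w^G_{ij}$.

**Theorem 1 (Conversion between types).** Fix $\varepsilon\in(0,1)$. Suppose that the types of $F$ satisfy (C2) and (C3), and that those of $G$ satisfy (C2). There is a Markov kernel $\mathcal K$, not depending on $\Theta$, such that

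$$\|\mathcal KF_\Theta-G_\Theta\|_{TV}\le C(n+p)e^{-c\min(n,p)}$$

for every $\Theta\in\mathcal P$ satisfying $w^G_{ij}(\theta_{ij})\le(1-\varepsilon)w^F_{ij}(\theta_{ij})$ for all $i,j$. The constants $c,C>0$ depend only on $q,M,K,\varepsilon$.

Any procedure for $G$ can thus be applied to the transformed data. For a loss in $[0,1]$, its risk changes by at most $r_{np}$ at each such $\Theta$.

In particular, the GFM simulates the homoscedastic Gaussian LFM whenever $\sigma^{-2}\le(1-\varepsilon)\min_{ij}w_{ij}(\theta_{ij})$. It is simulated by that model whenever $(1-\varepsilon)\sigma^{-2}\ge\max_{ij}w_{ij}(\theta_{ij})$. Upper bounds, lower bounds and coverage statements all transfer. The next theorem lets the data choose the variances, so that almost no information is lost at any $\Theta$.

**Theorem 2 (Linearization and joint normality).** Assume (C1)–(C3) and fix $\varepsilon\in(0,1)$. With probability at least $1-r_{np}$, the pilot is such that either of the following outputs can be generated from $X$, with conditional total variation error at most $r_{np}$.

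(a) A matrix of independent variables $y_{ij}\sim N(\mu_j+b_j^Th_i,\ 1/\omega_{ij})$. The $\omega_{ij}$ are known functions of the pilot, and $(1-\varepsilon)w_{ij}(\theta_{ij})\le\omega_{ij}\le w_{ij}(\theta_{ij})$.

(b) An estimator of all $nq+p(q+1)$ coordinates of $(H^*,\Upsilon^*)$ that is unbiased and jointly normal, with known covariance matrix $V$. The diagonal blocks of $V$ satisfy

$$V_{\gamma_j}\preceq(1+\varepsilon)\Big\{\sum_iw_{ij}(\theta_{ij})\kappa_i^*\kappa_i^{*T}\Big\}^{-1},\qquad V_{h_i}\preceq(1+\varepsilon)\Big\{\sum_jw_{ij}(\theta_{ij})b_j^*b_j^{*T}\Big\}^{-1}.$$

The inverse matrices in (b) are the information bounds for $\gamma_j$ with observed factors and for $h_i$ with known loadings. Theorem 3 of Liu et al. (2023) gives a weak limit for one loading vector, in a fixed normalization, when $p\gg\sqrt n$. Part (b) uses the normalization chosen by the pilot, but it covers all parameters at once, holds in total variation, and needs only $N\ge C\ln(n+p)$. For example, it gives simultaneously valid chi-square tests of the $p$ hypotheses $b_j=0$, which do not depend on the normalization.

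Neither restriction in Theorem 1, on $\varepsilon$ or on the dimensions, can be removed. Define the deficiency $\mathrm{def}(F,G)=\inf_{\mathcal K}\sup_{\Theta\in\mathcal P}\|\mathcal KF_\Theta-G_\Theta\|_{TV}$.

**Theorem 3 (Sharpness).** Let $q=1$, $M=3$ and $N\to\infty$.

(a) Let the entries be exponential with mean $e^\theta$ under $F$, and $N(\theta,1)$ under $G$. Both types have information identically one, but $\liminf\mathrm{def}(F,G)>0$ along every sequence $(n,p)$.

(b) Let the entries be logistic Bernoulli under $F$, and $N(\theta,\sigma^2)$ under $G$, with any fixed $\sigma>0$. There is $c_\sigma>0$ such that $\mathrm{def}(F,G)\to1$ whenever $N\le c_\sigma\ln\max(n,p)$.

*Remark 2.* In smooth nonparametric models, matching the Fisher information gives asymptotic equivalence (Grama and Nussbaum 1998). Part (a) shows that this fails in factor models at every aspect ratio. Theorem 1 shows that any fixed surplus of information restores the conversion once $N\ge C\ln(n+p)$.

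## 4. Discussion

Under (C1)–(C3), and once the smaller dimension exceeds a multiple of the logarithm of the larger, mixed types pose no decision problem with bounded loss that is not already posed by a weighted linear Gaussian model, up to an arbitrarily small loss of information.

The transformation is randomized and its constants are large. It shows what is attainable and is not proposed as a practical algorithm. The proofs use known types, independent entries, a fixed rank, and bounded pervasive factors. They do not cover unknown dispersions, weak factors or a growing rank.

## Supplementary Materials

### S1. Preliminaries

Under (C2), the coefficient of $z^k$ in $\ell$ is at most $K^k\bar\ell$ in modulus, and $|\ell(x,z)|\le K|z|\bar\ell(x)$. Hence

$$m(\theta+z)=E_\theta(\psi e^{\ell})\qquad\text{and}\qquad w(\theta+z)=E_\theta\{(\partial_z\ell)^2e^{\ell}\}$$

are analytic and uniformly bounded for $|z|\le1/(2K)$. In particular, $w$ is bounded and Lipschitz on $T$. Under (C3), the Cauchy–Schwarz inequality gives $w\ge(m')^2\ge K^{-2}$.

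A *$y$-coin* is an independent sign $\pm1$ with mean $y$. A count is *light* if it has an exponential tail, uniformly in $n,p,\Theta$ and the pilot.

Suppose that a procedure makes a light number $S$ of calls, and that each call, given the past, has a light cost with mean at most $c$. The total cost then has mean at most $cES$. It is also light, as one sees by separating the event $S>c'x$, for small $c'$, when bounding its tail at $x$. We use these facts without comment, together with five tools.

**(T1) Analytic maps** (Nacu and Peres 2005, Theorem 2). If $g$ is real analytic on a closed interval in $(-1,1)$ and takes values in $(-1,1)$, then a $g(y)$-coin can be generated from a number of $y$-coins that has an exponential tail. The tail is uniform on the interval by compactness, since a small change in $y$ multiplies the probability of any $k$ signs by at most $\{1+o(1)\}^k$.

**(T2) Power series** (compare Wästlund 1999). For $R(z)=\sum_\nu c_\nu z^\nu$, put $\|R\|_\rho=\sum_\nu|c_\nu|\rho^{|\nu|}$. Suppose that $\|R\|_{2\rho}\le d\le1$ and that $(z_t/\rho)$-coins are available. Choose $\nu$ with probability $|c_\nu|\rho^{|\nu|}$, and return $\mathrm{sign}(c_\nu)$ times the corresponding product of coins. With the remaining probability, return a fair sign.

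This is an $R(z)$-coin. The number $S$ of coins used satisfies $P(S=k)\le d2^{-k}$ for $k\ge1$, and so

$$E(1+y)^S\le1+8dy,\qquad0\le y\le1/2. \tag{3}$$

**(T3) Tilting.** Let $\varphi$ be an unknown function with a known bound $|\varphi|\le\bar\varphi$, and suppose that $\{\varphi(x)/\bar\varphi(x)\}$-coins are available. Draw a Poisson number of them, with mean $2\bar\varphi(x)$. They are all $+1$ with probability $e^{\varphi(x)-\bar\varphi(x)}$ (compare Beskos, Papaspiliopoulos, and Roberts 2006).

For a known probability $\nu$, propose from the law proportional to $e^{\bar\varphi}\nu$ and accept with this probability. The result is an exact draw from the law proportional to $e^\varphi\nu$. If $\int e^{3\bar\varphi}d\nu\le C$, the acceptance probability is bounded below by Jensen's inequality, and the number of coins is light with bounded mean.

**(T4) Tokens and coins.** If $|z|\le\lambda/2\le1/2$, a $(z/\lambda)$-coin costs $O(\lambda^{-2})$ tokens for $z$ on average. Indeed, averaging $\lceil\lambda^{-2}\rceil$ tokens and adding noise gives $N(z,\lambda^2)$. Its sign has mean $2\Phi(z/\lambda)-1$, and (T1) inverts this map.

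A token for a polynomial $R$ in boundedly many such numbers, with bounded degree and coefficients, costs $O(1)$ tokens on average. For this, use coins with $\lambda=1$, then (T2), and then (T3) with $\nu=N(0,1)$ and $\varphi(x)=Rx$. All these costs are light.

**(T5) Gaussian accounts** (compare Hansen and Torgersen 1974). An *account of precision $P\succeq0$* for a vector $\vartheta$ is a variable $N(P\vartheta,P)$ with $P$ known. Independent accounts add. Conversely, an account of precision $P_1+P_2$ can be split into independent accounts of precisions $P_1$ and $P_2$, because the conditional law of the summands given their sum is free of $\vartheta$. By induction, successive withdrawals may depend on earlier ones.

### S2. Proof of Proposition 1

We combine a convex estimate, as in Davenport et al. (2014), with rowwise refinement, as in Chen and Li (2024).

By Hoeffding's inequality, with probability at least $1-r_{np}$, statement 1 holds and the group averages of $\kappa_i\kappa_i^T$ and $b_jb_j^T$ are at least half the overall averages. Change the representation affinely so that the $h_i$ have mean zero and second moment $I_q$ on $I_1$. Norms and eigenvalues change by factors that depend only on $q$ and $M$.

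Extend $m_e$ linearly outside $T$ with slope $1/K$, and put

$$Q_e(z)=\int_0^zm_e(y)\,dy-\psi_e(x_e)z.$$

This loss is strongly convex with a Lipschitz derivative, and $Q_e'(\theta_e)$ is centered and bounded.

Consider the $n'\times p'$ block $I_1\times J_5$. Minimize $\sum Q_e$ over matrices of nuclear norm at most $M_0\{(q+1)n'p'\}^{1/2}$. The true block is feasible, so the minimizer satisfies

$$\|\tilde\Theta-\Theta\|_F^2\le C\sqrt{n'p'}\,\big\|\{Q_e'(\theta_e)\}\big\|_{op}\le C\sqrt{n'p'}\,(\sqrt{n'}+\sqrt{p'})$$

with probability at least $1-r_{np}$. The last step is the standard norm bound for matrices with independent, centered, bounded entries (Vershynin 2018, Theorem 4.4.5). For any fixed $\delta_1>0$ and large $N$, the right side is at most $\delta_1^2n'p'$.

Center the columns of $\tilde\Theta$, and take $\sqrt{n'}$ times its $q$ leading left singular vectors. The centered true block has rank $q$, with $q$th singular value at least $c\sqrt{n'p'}$. By Wedin's (1972) perturbation bound, the resulting rows $\tilde h_i$ have root mean square error at most $C\delta_1$, after a rotation of the representation. Project them onto a known ball containing all $h_i$, which does not increase the error.

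Now follow the cycle $I_1,J_4,I_2,J_5,\dots,I_D,J_3,I_1$, which uses each block of offset 2 or 3 once.

- On reaching a column group, estimate each $\gamma_j$ by minimizing the average of $Q_{ij}(\tilde\kappa_i^T\gamma)$ over the preceding row group.
- On reaching a row group, estimate each $h_i$ by minimizing the average of $Q_{ij}(\tilde\mu_j+\tilde b_j^Th)$ over the preceding column group.

Suppose that the preceding estimates have a small root mean square error, at most $\delta'$. Each objective is then uniformly strongly convex. Its gradient at the truth is $O(\delta')$ plus an average of conditionally independent, centered, bounded terms. By Hoeffding's inequality, every new estimate has error at most $C\delta'$, except with probability $r_{np}$. After $2D$ steps all rows and columns have estimates $\hat h_i,\hat\gamma_j$ with errors at most $C^{2D+1}\delta_1$. This gives statement 2.

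Finally put $\Gamma=(\sum_{I_1}\hat\kappa_i\hat\kappa_i^T)(\sum_{I_1}\kappa_i\hat\kappa_i^T)^{-1}$. Its first row is $(1,0,\dots,0)$, and $\Gamma\to I$ uniformly as $\delta_1\to0$. Taking $\kappa_i^*=\Gamma\kappa_i$ and $\gamma_j^*=\Gamma^{-T}\gamma_j$ gives statement 3 for small $\delta_1$. ∎

### S3. Proof of Proposition 2

*A fixed-point identity.* Let $\pi_t$ be the equal mixture of the uniform law on all entries and the uniform law on the row or column to which coordinate $t$ belongs. We claim that there are known weights, supported on offsets 0 and 1, with

$$\tau_t=\sum_e\alpha_t(e)\Delta_e^\circ,\qquad|\alpha_t(e)|\le C\pi_t(e). \tag{4}$$

By (2), for any groups $I$ and $J$,

$$\eta_j=\Big(\sum_{I}\hat\kappa_i\hat\kappa_i^T\Big)^{-1}\sum_{I}\hat\kappa_i(\Delta^\circ_{ij}-\xi_i^T\hat b_j),\qquad \xi_i=\Big(\sum_{J}\hat b_j\hat b_j^T\Big)^{-1}\sum_{J}\hat b_j(\Delta^\circ_{ij}-\eta_j^T\hat\kappa_i).$$

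For $I=I_1$, the terms in $\xi_i$ sum to zero by Proposition 1. Substitute successively along $I_1,J_2,I_2,J_3,\dots,I_D,J_1,I_1$. Averaging the representations of a whole group produces weights $O(1/(np))$, which proves (4).

The variable $Z_e=\{\psi_e(x_e)-m_e(\hat\theta_e)\}/m_e'(\hat\theta_e)$ is bounded by $2K$. Its mean is $d_e=\Delta_e^\circ+R_e$, where $R_e$ is a known analytic function of $(\xi_i,\eta_j)$ with no constant or linear term. For small $\rho$, Cauchy's estimates give $\|d_e\|_{2\rho}\le C\rho$ and $\|R_e\|_{2\rho}\le C\rho^2$. By (4),

$$\tau_t=\tau_t'-\tau_t'',\qquad\tau_t'=\sum_e\alpha_t(e)d_e,\qquad\tau_t''=\sum_e\alpha_t(e)R_e.$$

*The recursion.* We define a *call* to $t$, which is to return a $(\tau_t/\rho)$-coin. Choose $C_1\ge1$ with $|\alpha_t(e)Z_e|\le C_1\pi_t(e)$. A call consists of steps. Each step draws $e\sim\pi_t$, and we say that it *hits* $e$, its row and its column. There are two kinds of step.

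- A *linear step* returns a sign with mean $\alpha_t(e)d_e/\{C_1\pi_t(e)\}$. If $e$ has not been hit before, it randomly rounds $\alpha_t(e)Z_e/\{C_1\pi_t(e)\}$ to $\pm1$, reading $x_e$ only if $\alpha_t(e)\ne0$. Otherwise it uses (T2), with recursive calls to the coordinates of the row and column of $e$.
- A *remainder step* returns a sign with mean $-2\alpha_t(e)R_e/\{\rho\pi_t(e)\}$, using (T2) and recursive calls. The series has norm at most $C_2\rho$.

Averaged over $e$, the two means are $\tau_t'/C_1$ and $-2\tau_t''/\rho$.

With probability $1/2$, the call returns the result of one remainder step. Otherwise it feeds linear steps to (T1), applied to $y\mapsto2C_1y/\rho$ on $|y|\le\rho/(4C_1)$, and returns the resulting $(2\tau_t'/\rho)$-coin. This is legitimate for small $\delta$, since $|\tau_t'|\le C\delta$. The mean of the output is $\tau_t/\rho$.

Fix a small $\rho\le1/(32C_2)$. The number $S$ of linear steps requested by (T1) is light. Hence there is $L\ge1$ with

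$$E(1+4y)^S\le1+Ly,\qquad0\le y\le1/L. \tag{5}$$

Put $\beta_1=1/(32L)$. An *overflow* occurs when some row has more than $\beta_1p$ hits or some column has more than $\beta_1n$ hits. The actual algorithm stops at an overflow.

*Exactness.* Consider an ideal algorithm that agrees with the actual one until an overflow. Afterwards, each new step makes no draw and simply receives a sign with its intended mean. Only finitely many draws are made.

An entry that has not been hit is independent of the past. A recursive call starts only after a further draw. Backward induction on the number of draws already made therefore shows that every ideal call has mean $\tau_t/\rho$ given the past. Successive top-level ideal calls return independent coins.

*Overflow is unlikely.* Fix a row $i_0$. Let $\Lambda$ count its hits during one ideal call, including all recursive calls. Put $L_1=2(L+1)$ and $L_2=(L+1)(2+16L_1)$, and assume $n\ge L_2/L_1$. We claim that, for a small constant $s>0$,

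$$E(e^{s\Lambda}\mid\text{past})-1\le\begin{cases}L_1s,&t\text{ belongs to row }i_0,\\ L_2s/n,&\text{otherwise.}\end{cases} \tag{6}$$

We use the same backward induction. Let $y_1$ and $y_2$ bound the left side of (6) for a single linear step and a single remainder step.

A linear step returns each sign with conditional probability at least $1/4$. The expectation of its factor $e^{s\Lambda}$, restricted to a given sign, is thus at most $1+4y_1$ times the probability of that sign. Sum over the sign sequences on which (T1) stops and use (5). It follows that the left side of (6) is at most $(Ly_1+y_2)/2$.

Before an overflow, a draw finds a previously hit entry with probability at most $\beta_1$. If $t$ belongs to row $i_0$, then (3) allows

$$y_1=2s+16\beta_1L_1s,\qquad y_2=2s+16C_2\rho L_1s.$$

Hence $(Ly_1+y_2)/2\le(L+1)s+L_1s/2=L_1s$.

For any other $t$, a draw lands in row $i_0$ with probability at most $1/n$. If it lands elsewhere, none of its direct recursive calls belongs to that row. So we may take

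$$y_1=(2+16L_1+8\beta_1L_2)s/n,\qquad y_2=(2+16L_1+8C_2\rho L_2)s/n,$$

and $(Ly_1+y_2)/2\le3L_2s/(4n)$. This proves (6).

Make $\lfloor\beta_2p\rfloor$ top-level calls to each row coordinate and $\lfloor\beta_2n\rfloor$ to each column coordinate. By (6), the total number $\Lambda_{\rm tot}$ of hits on row $i_0$ satisfies

$$Ee^{s\Lambda_{\rm tot}}\le\exp[s\beta_2p\{qL_1+(2q+1)L_2\}]\le e^{s\beta_1p/2}$$

for small $\beta_2$. That row therefore overflows with probability at most $e^{-s\beta_1p/2}$. Columns are symmetric, so the actual and ideal algorithms agree except with probability $r_{np}$.

Finally, (T3) with $\nu=N(0,1)$, $\varphi(x)=\tau_tx$ and $\bar\varphi(x)=\rho|x|$ turns coins into tokens at a light cost. By Bernstein's inequality, the coins suffice for a small $\beta$, except with probability $r_{np}$. None of $\rho,\beta_1,\beta_2,\beta$ depends on $\delta$. ∎

### S4. Proof of Proposition 3

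Both $\zeta_e$ and $\Delta_e^2$ are linear combinations, with known bounded coefficients, of boundedly many products $U_iV_j$, $U_iU_i'$ and $V_jV_j'$. Here $U_i,U_i'$ are nonconstant monomials in $\xi_i$, and $V_j,V_j'$ are nonconstant monomials in $\eta_j$. By (T4), a token for any such monomial costs $O(1)$.

It suffices to observe each product independently at every entry with precision $A$. We can then enlarge $A$ by a constant factor, form the linear combinations, and add noise. Let $J$ be the set of columns, and put $\lambda^2=(Ak)^{-1/2}$.

*Products within a row or column.* For $U_iU_i'$, apply (T3) with $\nu=N(0,A|J|)$, $\varphi(y)=U_iU_i'y$ and $\bar\varphi(y)=\lambda^2|y|$. Up to a known sign, each coin needed is the product of a $(U_i/\lambda)$-coin and a $(U_i'/\lambda)$-coin. The cost is $O(\lambda^{-2})=O(\sqrt{Ak})$. The result is an account of precision $A|J|$, which (T5) splits among the entries of the row. In the same way, $V_jV_j'$ costs $O(\sqrt{Ak'})$ per column.

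*Mixed products.* Put $V=(V_j)_{j\in J}$. For each row $i$, apply (T3) in $\mathbb R^J$ with

$$\nu=N(0,AI),\qquad\varphi(y)=U_i\,y^TV,\qquad\bar\varphi(y)=\lambda^2\|y\|.$$

The output is $N(AU_iV,AI)$, and $\int e^{3\bar\varphi}d\nu$ is bounded uniformly in $A$ and $k$. Write $\bar y=y/\|y\|$. Each coin needed is the product of a $(U_i/\lambda)$-coin and a $(\bar y^TV/\lambda)$-coin. For small $\delta$, the first costs $O(\lambda^{-2})$ row tokens. The second needs $O(\lambda^{-2})$ tokens for $\bar y^TV$, each of which is an account for $V$ of precision $\bar y\bar y^T$.

Withdraw all these from a single account for $V$, shared by all rows. Whenever it cannot cover a withdrawal, add precision $I$ by spending one token for each $V_j$. Let $S_i$ be the sum of the matrices $\bar y\bar y^T$ withdrawn for row $i$. The number of additions is at most $1+\|\sum_iS_i\|_{op}$.

By (T5), the withdrawals have the law of fresh tokens. Thus the $S_i$ are independent, and their traces are light. Each proposal is spherically symmetric, and given the proposal, the expected number of withdrawals is at most $C\lambda^{-2}\bar\varphi(y)$. This bound depends on $\|y\|$ only, and the expected number of proposals is bounded. Therefore

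$$ES_i\preceq C\lambda^{-2}k^{-1}I=C\sqrt{A/k}\;I.$$

Bounding the centered sum in Frobenius norm gives

$$E\Big\|\sum_iS_i\Big\|_{op}\le Ck'\sqrt{A/k}+C_{A,k}\sqrt{k'}.\qquad∎$$

### S5. Proof of Proposition 4

Drop the index $e$, put $\lambda=a^{-1/2}$, and assume $|\Delta|\le\lambda/2$. By (T4), a $(\Delta/\lambda)$-coin costs $O(\lambda^{-2})$ tokens. It is therefore enough to use $O(\lambda^3)$ such coins on average.

There are two stages. Each makes a single attempt whose output, given success, has exactly the required law. After a failure, we draw from that law afresh by (T3), using $O(1)$ coins on average.

*Stage 1: terms of order three and higher.* Let $P_0$ and $P$ be the laws at $\hat\theta$ and $\theta$. Let $v(x)$ be $(s_1,s_2)^T$ centered under $P_0$, and let $P^\circ\propto e^{u^Tv}P_0$. Then $P\propto e^{\ell_3(x,\Delta)}P^\circ$. For small $\lambda$,

$$\|\ell\|_{2\lambda},\ \|\ell-\ell_3\|_{2\lambda}\le4K\lambda\bar\ell,\qquad\|\ell_3\|_{2\lambda}\le\bar\ell_3:=16K^3\lambda^3\bar\ell.$$

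By (T2), (T3) and (C2), both $P$ and $P^\circ$ can be sampled with $O(1)$ coins. Both have densities at most $Ce^{\bar\ell/2}$ with respect to $P_0$.

To pass from $P$ to $P^\circ$, accept $x$ with probability $e^{-\ell_3-\bar\ell_3}$. For the reverse, accept with probability $e^{\ell_3-\bar\ell_3}$. In either case the failure probability and the expected number of coins are $O(E\bar\ell_3)=O(\lambda^3)$, and the count is light.

*Stage 2: the Gaussian exchange.* Let $\nu_0$ be the density of $N(0,aI_2)$. Put $\nu_1(y)=E_{P_0}\nu_0(y-v)$, and let $\nu_2$ be the density of $N(0,aI_2+\Sigma)$. If $x\sim P^\circ$, then $W+v(x)$ has density proportional to $e^{u^Ty}\nu_1(y)$. The variable $W'$ has density proportional to $e^{u^Ty}\nu_2(y)$.

Put $\bar\varphi(y)=3\lambda\|y\|$. Then (T2) supplies $\{\pm u^Ty/\bar\varphi(y)\}$-coins, and $\int e^{3\bar\varphi}(\nu_1+\nu_2)\le C$.

The vector $v$ has the same first two moments as $N(0,\Sigma)$, and $\|v\|\le C(1+\bar\ell)$. For $0\le s\le1$ we also have

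$$\int e^{9\lambda\|y\|}\,\|\nabla^3\nu_0(y-sv)\|\,dy\le C\lambda^3e^{9\lambda\|v\|}.$$

Expanding both convolutions to second order, with integral remainder, gives

$$\int e^{3\bar\varphi}|\nu_1-\nu_2|\le C\lambda^3. \tag{7}$$

Define the known numbers

$$z_0=\int e^{-\bar\varphi}\nu_1\ge c,\qquad z_1=\int e^{\bar\varphi}(\nu_2-\nu_1)_+\le C\lambda^3,$$

and the unknown number $Z=\int e^{u^Ty}\nu_1\ge z_0$. Given $y$ with density $e^{u^Ty}\nu_1/Z$, make the following attempt.

- With probability $z_0/(z_0+z_1)$, output $y$ with probability $\min\{1,\nu_2(y)/\nu_1(y)\}$.
- Otherwise draw $y'$ from $e^{\bar\varphi}(\nu_2-\nu_1)_+/z_1$. Use (T3) to output it with probability $e^{u^Ty'-\bar\varphi(y')}\,e^{-u^Ty-\bar\varphi(y)}$.

The last factor has expectation $z_0/Z$. So the output has subprobability density

$$\frac{z_0\,e^{u^Ty}}{(z_0+z_1)Z}\big\{\min(\nu_1,\nu_2)+(\nu_2-\nu_1)_+\big\}(y)\ \propto\ e^{u^Ty}\nu_2(y),$$

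as required. By (7), the failure probability is at most $z_1/z_0+z_0^{-1}\int e^{\bar\varphi}|\nu_1-\nu_2|=O(\lambda^3)$. Only the second branch uses coins. Again by (7), their number is light with mean $O(\lambda^3)$.

For the reverse conversion, exchange $\nu_1$ and $\nu_2$. Then draw $(W,x)$ from its conditional law given $W+v(x)=y$, which is free of $u$ by the factorization theorem. Finally reverse Stage 1. ∎

### S6. Proofs of Theorems 1 and 2

The constants are chosen in the order $D,\beta,a,A,k,k',\delta$. If any step cannot be carried out, the kernel returns an arbitrary output. Write $\hat w_e=w_e(\hat\theta_e)$. By S1, for small $\delta$ the hypothesis of Theorem 1 gives

$$\hat w_e^G\le(1-\varepsilon/2)\hat w_e^F. \tag{8}$$

*An inequality between precisions.* Let $\vartheta=(\tau,(\zeta_e),(\chi_e))$, where $\chi_e=\Delta_e^2$. Then $u_e=\mathbf L_e\vartheta$ for a known matrix $\mathbf L_e$ of rank two and bounded norm. In this paragraph and the next, we treat $\vartheta$ as an arbitrary vector.

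Replace $\xi_i$ by its residual from least squares regression on $\hat\kappa_i$ over all rows, and absorb the fitted part into the $\eta_j$. This leaves every $\Delta_e^\circ$ unchanged and makes its two summands in (2) orthogonal as matrices. Hence

$$\sum_e(\Delta_e^\circ)^2\ge C_0^{-1}\Big(p\sum_i\|\xi_i\|^2+n\sum_j\|\eta_j\|^2\Big).$$

At most a fraction $10/D$ of any row or column is not main. These entries therefore contribute at most a fraction $20C_0^3/D$ of the left side. Since $\hat w^F_e$ is bounded above and below, a large $D$ gives

$$\sum_{\rm main}\hat w_e^F(\Delta_e^\circ)^2\ge(1-\varepsilon/8)\sum_e\hat w_e^F(\Delta_e^\circ)^2.$$

For either array of types, Young's inequality gives

$$\big|u_e^T\Sigma_eu_e-\hat w_e(\Delta_e^\circ)^2\big|\le\frac\varepsilon8\hat w_e(\Delta_e^\circ)^2+\frac C\varepsilon(\zeta_e^2+\chi_e^2).$$

Let $\Pi$ be the projection onto the coordinates $\zeta_e,\chi_e$. Let $\hat{\mathcal I}$ be the matrix of the form $\sum_e\hat w_e^F(\Delta_e^\circ)^2$. The last two displays and (8) show that, for $A\ge C/\varepsilon$,

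$$A\Pi+\sum_{\rm main}\mathbf L_e^T\Sigma_e^F\mathbf L_e\ \succeq\ (1-\varepsilon/4)\hat{\mathcal I}+\frac A2\Pi\ \succeq\ \sum_e\mathbf L_e^T\Sigma_e^G\mathbf L_e. \tag{9}$$

We also take $A\ge a\max_e\|\mathbf L_e\|^2$.

*The construction with unlimited tokens.* Cut the matrix into a grid of tiles with the dimensions in Proposition 3. There are three phases.

1. Using tokens and Proposition 3, give each tile an account of precision $AI$ for the coordinates of $\vartheta$ that belong to it. Also create a central account of precision $A\Pi$.
2. For each main entry, withdraw $W\sim N(au_e,aI_2)$ from its tile's account, and convert $(x_e,W)$ by Proposition 4. Split the result, returning precision $a\mathbf L_e^T\mathbf L_e$ to the tile and adding $\mathbf L_e^T\Sigma_e^F\mathbf L_e$ to the central account.
3. By (9), withdraw precision $\mathbf L_e^T\Sigma_e^G\mathbf L_e$ from the central account for every entry. Entry by entry, add precision $a\mathbf L_e^T\mathbf L_e$ borrowed from the tile, and apply Proposition 4 in reverse with the target type. Keep the new entry and return $W$ to the tile.

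Every conversion is exact and uses fresh tokens. Its input is independent of all other current accounts and of all earlier outputs. By induction, the final matrix has exactly the law $G_\Theta$.

*The tokens suffice.* By Propositions 3 and 4, the expected demands on a row and on a column are at most

$$Cp\big(A/k+\sqrt{A/k}+a^{-1/2}\big)\quad\text{and}\quad Cn\big(A/k'+\sqrt{A/k}+C_{A,k}/\sqrt{k'}+a^{-1/2}\big).$$

Choose $a$, then $A$, $k$ and $k'$, so that these are at most $\beta p/4$ and $\beta n/4$.

Within each phase, the demands of different tiles are independent, because their inputs are. Each is light, being a sum of boundedly many light counts. Apply Bernstein's inequality to each phase, row and column. Except with probability $r_{np}$, the total demands are at most $\beta p/2$ and $\beta n/2$.

Proposition 2 supplies these tokens without reading a main entry. Adding its error and the failure probability of Proposition 1 proves Theorem 1.

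*Proof of Theorem 2(a).* The construction is conditional on the pilot, and it uses the target types only through (C2) and (8). We may therefore take the target $N(\theta,1/\omega_e)$ with $\omega_e=(1-\varepsilon/2)\hat w_e^F$. The bounds on $\omega_e$ hold for small $\delta$.

*Proof of Theorem 2(b).* After phase 2, use (9) to withdraw an account for $\tau$ of precision $(1-\varepsilon/4)\hat{\mathcal I}$. Add unused tokens to obtain an account $S$ of precision

$$P=(1-\varepsilon/4)\hat{\mathcal I}+(\beta/3)\,\mathrm{diag}(pI_{nq},nI_{p(q+1)}).$$

The pilot plus $P^{-1}S$ is normal with mean $(H^*,\Upsilon^*)$ and covariance $V=P^{-1}$.

The off-diagonal part of $P$ in the rows of $\gamma_j$ involves only factor coordinates, and its squared norm is at most $Cn$. The Schur complement formula gives, for large $p$,

$$V_{\gamma_j}^{-1}\succeq(1-\varepsilon/4)\sum_i\hat w_{ij}\hat\kappa_i\hat\kappa_i^T+\Big(\frac{\beta n}3-\frac{Cn}{\beta p}\Big)I\succeq(1-\varepsilon/4)\sum_i\hat w_{ij}\hat\kappa_i\hat\kappa_i^T.$$

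For small $\delta$, the last sum is at least $(1-\varepsilon/4)\sum_iw_{ij}(\theta_{ij})\kappa_i^*\kappa_i^{*T}$. Since $(1-\varepsilon/4)^{-2}\le1+\varepsilon$, the bound on $V_{\gamma_j}$ follows. The bound on $V_{h_i}$ is symmetric. ∎

### S7. Proof of Theorem 3

Put $N'=\max(n,p)$. Take $\theta_{ij}=(-1)^i+z_i$ if $n\ge p$, and $\theta_{ij}=(-1)^i+z_j$ otherwise. The $z$'s are drawn independently from $\{0,d\}$, where $d\le1/2$. After the factor is standardized, all these matrices lie in $\mathcal P$ for large $N$.

There are now $N'$ independent lines (rows or columns), each with $N$ observations and one unknown $z$. If some task has success probability larger by $\epsilon_0$ under $G$ than any rule attains under $F$, then $\mathrm{def}(F,G)\ge\epsilon_0$.

(a) Let $d=N^{-1/2}$ and $P(z=0)=\pi_0$, where $\pi_0/(1-\pi_0)=e^{-1/2}$. Under $G$, a line poses a test of $N(0,1)$ against $N(1,1)$. The Bayes threshold is 0. Call the Bayes error $e_0$.

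Under $F$, a sufficient statistic is $\sqrt N$ times the logarithm of the line average of $x_{ij}\exp\{-(-1)^i\}$. When $z=0$, its density is proportional to $\exp\{N(y/\sqrt N-e^{y/\sqrt N})\}$. By Stirling's formula, its distribution function satisfies

$$F_N(y)=\Phi(y)+\frac{(y^2+2)\Phi'(y)}{6\sqrt N}+O(N^{-1})$$

uniformly on compact sets. When $z=d$, the statistic is shifted by one. The log likelihood ratio is increasing in $y$ and equals $y-1/2+o(1)$ on compact sets, so the Bayes threshold $y_N$ tends to 0. Since $(1-\pi_0)\Phi'(1)=\pi_0\Phi'(0)$, the Bayes error satisfies

$$e_N=\pi_0\{1-F_N(y_N)\}+(1-\pi_0)F_N(y_N-1)\ge e_0+\frac{\pi_0\Phi'(0)+o(1)}{6\sqrt N}.$$

The $z$'s are independent given $X$. Hence the number of lines misclassified by any rule is stochastically at least $\mathrm{Bin}(N',e_N)$.

Consider the task of misclassifying at most $N'e_0$ lines. Under $G$, the Bayes rule succeeds with probability tending to $1/2$. Under $F$, we have $\sqrt{N'}(e_N-e_0)\ge c$ because $N'\ge N$. By the central limit theorem, the upper limit of the success probability is then strictly below $1/2$.

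(b) Let $d=1/2$, with equal prior probabilities. The task is to name $S=\lceil e^N\rceil$ lines that all have $z=d$.

Under $F$, the likelihood ratio of a line is at most $e^{N/2}$. Any rule thus succeeds with probability at most $\{1-(1+e^{N/2})^{-1}\}^S\to0$.

Under $G$, the log likelihood ratio of a line is normal with mean $\pm N/(8\sigma^2)$ and variance $N/(4\sigma^2)$. It exceeds $2N$ with probability at least $e^{-C_\sigma N}$. If $\ln N'\ge(C_\sigma+2)N$, at least $S$ lines exceed this level with probability tending to one. Naming $S$ of them fails with posterior probability at most $Se^{-2N}\to0$. ∎
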